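# SHARP THRESHOLDS FOR MINIMIZING TIKHONOV FUNCTIONALS WITH $L^q$ DATA UNDER THE TANGENTIAL CONE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of Tikhonov regularization concerns global minimizers of a functional which is in general not convex. We ask how closely its minimum can be approached when the forward operator satisfies the tangential cone condition with a constant $\eta\in(0,1)$.

For data in an infinite-dimensional space $L^q$ and residual exponent $r$, the answer is a factor $\kappa_q(\eta)^r$, where $\kappa_2=(1-\eta^2)^{-1/2}$ and $\kappa_1=\kappa_\infty=(1+\eta)/(1-\eta)$. Mixed gradient-Tikhonov iterations attain this factor, up to a polynomially decaying error, for convex Lipschitz penalties on bounded closed convex subsets of smooth $s$-convex spaces. On the unit ball of an infinite-dimensional space, no randomized algorithm guarantees a smaller factor with any prescribed number of evaluations of the operator and its derivatives. For discretized problems, a smaller factor requires exponentially many evaluations and cannot be reached in polynomial time unless NP = RP.

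The number $\kappa_q(\eta)$ is also the threshold for the constant in the discrepancy principle. When the solution space is an infinite-dimensional Hilbert space, we determine this threshold for every Banach data space.

## 1. Introduction

Consider a non-linear ill-posed equation
$$F(x)=y \tag{1}$$
between real Banach spaces $X$ and $Y$. A solution $x^+$ is sought in a bounded closed convex set $D\subset X$, from data satisfying
$$\|y-y^\delta\|\le\delta. \tag{2}$$
Tikhonov regularization replaces (1) by the minimization of
$$T_\alpha(x):=\frac1r\|F(x)-y^\delta\|^r+\alpha\Phi(x), \tag{3}$$
with $r\ge1$, $\alpha>0$ and a convex penalty $\Phi\ge0$. The theory of its global minimizers is well developed [16], and for linear $F$ they can be approximated by gradient methods [3]. For non-linear $F$, the TIGRA algorithms [15, 19] find them if $F'$ is Lipschitz continuous and $x^+$ satisfies a source condition with a small source element. Another approach is to study critical points instead of minimizers [13].

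Iterative regularization rests on a different hypothesis, the *tangential cone condition* (TCC) [7]:
$$\|F(v)-F(x)-F'(x)(v-x)\|\le\eta\,\|F(v)-F(x)\|. \tag{4}$$
Throughout, $\eta\in(0,1)$ is fixed. The iteration is usually stopped by the *discrepancy principle*
$$\|F(x)-y^\delta\|\le\tau\delta. \tag{5}$$
The original analysis [7] needs $\tau>2$, and Hanke [6] showed that $\tau$ may approach one for weakly non-linear problems. A common requirement today, even for Hilbert data spaces, is $\tau>(1+\eta)/(1-\eta)$, see [9, 11].

Margotti [11] connected the two theories through *mixed methods*, which take gradient steps on (3). He proved that they regularize under (4) when $\alpha$ is small compared with the $r$-th power of the residual. He also remarked that the last iterate approximates a minimizer of (3) in some sense, without quantifying this. Two questions arise. How well do such methods minimize $T_\alpha$, and can any other method do better?

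We answer both in terms of the numbers $\kappa_q=\kappa_q(\eta)$, $1\le q\le\infty$, defined by
$$\frac1{\kappa_q}:=\inf\Big\{\|1-d\|_q:\ d\in L^q(0,1),\ \int_0^1d\le\eta\|d\|_q\Big\}. \tag{6}$$
We shall see that
$$\kappa_2=\frac1{\sqrt{1-\eta^2}},\qquad \kappa_1=\kappa_\infty=\frac{1+\eta}{1-\eta}. \tag{7}$$
Let $Y$ be an infinite-dimensional space $L^q$.

- Suppose that $X$ is smooth and $s$-convex, that $F'$ and the subgradients of $\Phi$ are bounded on $D$, and that $r\ge q$ or $q=\infty$. Then $N$ steps of a projected mixed method give
$$T_\alpha(\hat x)\le\kappa_q^r\inf_DT_\alpha+O(N^{-1/s})$$
for every $\alpha$ and all data (Theorem 7). No source condition is needed. A variant covers the remaining exponents $r$ (Theorem 9 and Remark 10).
- On the unit ball of an infinite-dimensional space $X$, no algorithm guarantees a smaller factor with a prescribed number of evaluations of $F$ and all its derivatives. The same holds for reaching (5) with $1\le\tau<\kappa_q$ (Theorem 16), whereas every $\tau>\kappa_q$ is reached by gradient steps in the setting above.
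- The same thresholds govern discretized problems. Passing them takes exponentially many evaluations. Even if the program evaluating $F$ is known, it is NP-hard under randomized reductions (Theorem 19).

For least squares in Hilbert spaces, the optimal factor is thus $1/(1-\eta^2)$, and projected subgradient descent on $T_{(1-\eta^2)\alpha}$ attains it. The condition $\tau>(1+\eta)/(1-\eta)$ is unnecessarily strong for Hilbert data spaces. For $L^1$ and $L^\infty$, no method can lower it.

For an arbitrary Banach space $Y$ we introduce a geometric constant $\tau_Y(\eta)$. It is the exact threshold for (5) when $X$ is an infinite-dimensional Hilbert space (Theorems 16 and 18). All lower bounds are worst-case statements, and we do not decide the case in which $\tau$ equals the threshold.

The closest earlier result known to us is due to Kindermann [10]. He showed that in Hilbert spaces (4) implies a relaxed quasiconvexity of the least-squares functional, with a constant that is not sharp. Our upper bounds use the standard mirror descent estimate [1, 12] and Polyak's switching rule [14]. Hiding a direction from an oracle is a classical device [12], which is used for approximately convex functions in [17]. The new steps are the sharp inequality of Proposition 2 and a way of hiding a solution with no loss in the constant $\eta$.

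Section 2 treats the geometry of the data space. Section 3 analyses the mixed methods, and Section 4 proves that the thresholds are exact. Section 5 deals with discretized problems.

## 2. Two constants of the data space

Let $Y\ne\{0\}$. For $b\in Y\setminus\{0\}$, the symbol $j(b)$ denotes any *norming functional* of $b$, so that $\|j(b)\|=1$ and $\langle j(b),b\rangle=\|b\|$. We put $j_r(b):=\|b\|^{r-1}j(b)$ and $j(0)=j_r(0):=0$. Lebesgue spaces are taken over $\sigma$-finite measures, and $|c|$ is the Euclidean norm of $c\in\mathbb R^n$.

We use Dvoretzky's theorem [4]: for all $n$ and $\theta>0$, every infinite-dimensional Banach space contains a subspace that is $(1+\theta)$-isomorphic to Euclidean $\mathbb R^n$.

The following dictionary explains the definitions below. For $x,v\in D$, put
$$b=y^\delta-F(x),\qquad d=F(v)-F(x),\qquad \xi=F'(x)(v-x). \tag{8}$$
Then $\|b\|$ and $\|b-d\|$ are the residuals at $x$ and $v$, and (4) reads $\|d-\xi\|\le\eta\|d\|$. In particular, $\langle j(b),d\rangle-\eta\|d\|\le\langle j(b),\xi\rangle$.

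The first constant is
$$\kappa_Y:=\sup\Big\{\frac{\|b\|}{\|b-d\|}:\ b\neq0,\ \langle j(b),d\rangle\le\eta\|d\|\text{ for some choice of }j(b)\Big\}.$$
The triangle inequality gives
$$(1-\eta)\|b\|\le(1+\eta)\|b-d\|+\langle j(b),d\rangle-\eta\|d\|, \tag{9}$$
and therefore $1\le\kappa_Y\le(1+\eta)/(1-\eta)$. This constant is a relative of the modulus of squareness [2], whose theory we do not need.

**Lemma 1.** *If $b,d,\xi\in Y$ and $\|d-\xi\|\le\eta\|d\|$, then*
$$\|b\|\le\kappa_Y\Big(\|b-d\|+\frac{\max\{\langle j(b),\xi\rangle,0\}}{1-\eta}\Big).$$

*Proof.* We may assume $b\ne0$. Let $t$ be the last fraction and put $d':=d-tb/\|b\|$. Then
$$\langle j(b),d'\rangle-\eta\|d'\|\le\langle j(b),\xi\rangle-(1-\eta)t\le0.$$
Hence $\|b\|\le\kappa_Y\|b-d'\|\le\kappa_Y(\|b-d\|+t)$. □

We now verify (7). Integration is a norming functional of $1\in L^q(0,1)$, so (9) gives $\kappa_q\le(1+\eta)/(1-\eta)$. Let $(1-\eta)/(1+\eta)<\sigma<1$. For small $\theta>0$, the functions
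$$d=1-\frac\sigma\theta\chi_{[0,\theta)}\quad(q=1),\qquad d=1-\sigma+2\sigma\chi_{[0,\theta)}\quad(q=\infty) \tag{10}$$
satisfy $\int d<\eta\|d\|_q$ and $\|1-d\|_q=\sigma$. This settles $q=1$ and $q=\infty$. In a Hilbert space,
$$\|b-d\|^2+2\big(\langle b,d\rangle-\eta\|b\|\|d\|\big)=(1-\eta^2)\|b\|^2+(\|d\|-\eta\|b\|)^2. \tag{11}$$
Thus $\kappa_2^{-2}\ge1-\eta^2$, with equality attained by any $d$ satisfying $\|d\|_2=\eta$ and $\int d=\eta^2$.

In Lebesgue spaces, Lemma 1 has a version that is linear in $\xi$. This will allow us to add a penalty without losing anything in the constant.

**Proposition 2.** *Let $Y$ be a space $L^q$. Let $r\ge q$ if $q<\infty$, and $r\ge1$ if $q=\infty$. There is $\nu=\nu(q,\eta)>0$ such that*
$$\frac1r\|b\|^r\le\frac{\kappa_q^r}{r}\|b-d\|^r+\nu\langle j_r(b),\xi\rangle \tag{12}$$
*whenever $\|d-\xi\|\le\eta\|d\|$. One may take $\nu=1/(1-\eta^2)$ for $q=2$ and $\nu=1/(1-\eta)$ for $q\in\{1,\infty\}$. Moreover, $\kappa_Y\le\kappa_q$.*

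*Proof.* Assume $b\ne0$. Suppose that (12) holds for an exponent $r_0$, and let $r>r_0$. Multiply it by $\|b\|^{r-r_0}$ and apply Young's inequality in the form
$$\frac1{r_0}t^{r_0}\|b\|^{r-r_0}\le\frac1rt^r+\Big(\frac1{r_0}-\frac1r\Big)\|b\|^r,\qquad t=\kappa_q\|b-d\|.$$
This gives (12) for $r$, with the same $\nu$. The cases $q\in\{1,\infty\}$ therefore follow from (9), and $q=2$ follows from (11). It remains to treat $1<q=r<\infty$.

The set
$$S:=\Big\{\Big(\int d,\int|d|^q,\int|1-d|^q\Big):d\in L^q(0,1)\Big\}\subset\mathbb R^3$$
is convex, because rescaled copies of two functions can be placed side by side. The function $G(a):=a_1-\eta a_2^{1/q}$ is convex on $S$ and negative at the point belonging to $d=-1$. By (6), the infimum of $a_3$ over $\{a\in S:G(a)\le0\}$ is $\kappa_q^{-q}$.

The Lagrange multiplier theorem under Slater's condition yields $\mu\ge0$ with $a_3+\mu G(a)\ge\kappa_q^{-q}$ on $S$. The choice $d=1$ shows that $\mu>0$. With $\nu:=\mu\kappa_q^q/q$, we obtain
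$$\frac1q\|b\|^q\le\frac{\kappa_q^q}q\|b-d\|^q+\nu\big(\langle j_q(b),d\rangle-\eta\|b\|^{q-1}\|d\|\big) \tag{13}$$
for $b=1$. Only the distribution of $d$ matters here, so this holds on every probability space.

Now let $b,d\in Y$. By homogeneity, assume $\|b\|=1$. If $d$ vanishes wherever $b$ does, apply the case just proved to $d/b$ and the probability density $|b|^q$. Since $j_q(b)=|b|^{q-1}\operatorname{sgn}b$, this gives (13). In general, replace $b$ by $b+td\chi_{\{b=0\}}$ and let $t\to0$. Inequality (13) implies (12), and it also implies $\kappa_Y\le\kappa_q$. For $q\in\{1,\infty\}$, the latter follows from (9). □

The second constant describes when many unrelated candidates for $x^+$ are compatible with the information at one point. An *$(n,K)$-configuration* consists of vectors $b,d_1,\dots,d_n,\xi_1,\dots,\xi_n\in Y$ such that
$$\|b-d_i\|\le1,\qquad\|d_i-\xi_i\|\le\eta\|d_i\|,\qquad\Big\|\sum_{i=1}^nc_i\xi_i\Big\|\le K|c|\quad(c\in\mathbb R^n).$$
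We define $\tau_Y=\tau_Y(\eta)$ as the supremum of all $t$ with the following property: for some $K$ and *every* $n$, there is an $(n,K)$-configuration with $\|b\|\ge t$.

Taking $d_i=\xi_i=0$ shows that $\tau_Y\ge1$. Every configuration satisfies
$$\sum_{i=1}^n\langle w,\xi_i\rangle^2\le K^2\|w\|^2\qquad(w\in Y^*). \tag{14}$$

**Lemma 3.** *Let $1\le q\le\infty$ and $1\le t<\kappa_q$. There is a step function $d$ on $[0,1)$, with rational values and breakpoints, such that*
$$0<\int d<\eta\|d\|_q\qquad\text{and}\qquad t\|1-d\|_q<1.$$

*Proof.* For $q=\infty$, use (10). For $q<\infty$, take $d$ admissible in (6) with $t\|1-d\|_q<1$. Subtracting a small positive constant makes the constraint strict, and we then approximate by step functions. In both cases, $\int d\ge1-\|1-d\|_q>0$. □

**Proposition 4.** *We always have $\tau_Y\le\kappa_Y$. If $Y$ is an infinite-dimensional space $L^q$, $1\le q\le\infty$, then*
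$$\tau_Y=\kappa_Y=\kappa_q.$$
*For every infinite-dimensional Banach space $Y$, we have $\tau_Y\ge\kappa_2$.*

*Proof.* By (14), each $(n,K)$-configuration has an index $i$ with $\langle j(b),\xi_i\rangle\le K/\sqrt n$. Lemma 1 and $n\to\infty$ give $\tau_Y\le\kappa_Y$.

For the second claim it suffices, by Proposition 2, to prove $\tau_Y\ge\kappa_q$. Let $q<\infty$ and $1\le t<\kappa_q$, and take $d$ from Lemma 3. Let $d_1,\dots,d_n$ be independent copies of $td$ on a finite probability space. Put $\xi_i:=d_i-\mathbb Ed_i$, and let $b$ be the constant $t$.

The first two conditions of a configuration follow from Lemma 3. The third holds with $K$ independent of $n$, by Hoeffding's inequality for bounded independent centered variables. Every finite-dimensional $L^q$ embeds isometrically into $Y$, so $\tau_Y\ge t$. For $q=\infty$, use the configurations for $q=1$ and the isometric embeddings $\ell^1_k\subset\ell^\infty_{2^k}\subset Y$.

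Finally, let $0<\eta'<\eta$. By Dvoretzky's theorem, any Euclidean configuration for $\eta'$ can be mapped into an infinite-dimensional $Y$ by a linear map $U$ with $(\eta'/\eta)|v|\le\|Uv\|\le|v|$. Its image is a configuration for $\eta$. Hence $\tau_Y(\eta)\ge(\eta'/\eta)\kappa_2(\eta')$, and we let $\eta'\to\eta$. □

## 3. Mixed Gradient-Tikhonov methods

This section uses the following hypotheses.

**Assumption 5.**

(a) *$X$ is smooth and $s$-convex, that is, its modulus of convexity is of power type $s$. The set $D\subset X$ is non-empty, bounded, closed and convex.*

(b) *$F$ is Fréchet differentiable near $D$, satisfies $\|F'(x)\|\le M$ on $D$, and satisfies (4) for all $x,v\in D$.*

(c) *$\Phi\ge0$ is convex, and at each $x\in D$ a subgradient of norm at most $L$ is available.*

Fix $1<p\le s$. Let $J_p$ be the derivative of $\frac1p\|\cdot\|^p$ on $X$, and let
$$\Delta_p(v,x):=\tfrac1p\|v\|^p-\tfrac1p\|x\|^p-\langle J_p(x),v-x\rangle$$
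be the Bregman distance. By the Xu–Roach inequalities [20], there is $c_0>0$ such that $\Delta_p(v,x)\ge\frac{c_0}s\|v-x\|^s$ on $D$.

Choose $x_0\in D$ and a positive number $\rho\ge\sup_{v\in D}\Delta_p(v,x_0)$. With $1/s+1/s^*=1$, put
$$\lambda:=c_0^{1/s}(\rho/N)^{1/s^*},\qquad\varepsilon_N:=2\Big(\frac\rho{c_0N}\Big)^{1/s}.$$
Given directions $\Psi_n\in X^*$, we iterate
$$x_{n+1}:=\operatorname*{argmin}_{x\in D}\Big\{\frac\lambda{\|\Psi_n\|}\langle\Psi_n,x\rangle+\Delta_p(x,x_n)\Big\}, \tag{15}$$
with $x_{n+1}:=x_n$ if $\Psi_n=0$. This is the dual gradient step of [11] with a normalized step-size, followed by the Bregman projection onto $D$. If $D$ is a ball centered at zero, the projection is a rescaling.

The next lemma is the usual mirror descent estimate [1, 12].

**Lemma 6.** *For any directions $\Psi_n$ and each $v\in D$, there is $n<N$ with $\langle\Psi_n,x_n-v\rangle\le\varepsilon_N\|\Psi_n\|$.*

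*Proof.* We may assume that no $\Psi_n$ vanishes. Put $g_n:=\Psi_n/\|\Psi_n\|$. The optimality condition for (15) gives
$$\begin{aligned}\lambda\langle g_n,x_{n+1}-v\rangle&\le\langle J_p(x_{n+1})-J_p(x_n),v-x_{n+1}\rangle\\&=\Delta_p(v,x_n)-\Delta_p(v,x_{n+1})-\Delta_p(x_{n+1},x_n).\end{aligned}$$
Add $\lambda\langle g_n,x_n-x_{n+1}\rangle$ to both sides and use $\lambda t-c_0t^s/s\le\lambda^{s^*}c_0^{1-s^*}$ with $t=\|x_n-x_{n+1}\|$. Summation yields
$$\frac1N\sum_{n<N}\langle g_n,x_n-v\rangle\le\frac\rho{\lambda N}+\Big(\frac\lambda{c_0}\Big)^{s^*-1}=\varepsilon_N.\qquad□$$

To minimize $T_\alpha$, we take gradient steps on $T_{\alpha/\nu}$, where $\nu$ is the constant of Proposition 2.

> **Algorithm 1** (Mixed method with reduced parameter)
>
> Input: $F$; $\Phi$; $y^\delta$; $\alpha$; $\nu$; $x_0$; $N$; $\lambda$.
>
> For $n=0,\dots,N-1$:
> 1. Put $b_n:=y^\delta-F(x_n)$ and choose $z_n^*\in\partial\Phi(x_n)$ with $\|z_n^*\|\le L$.
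> 2. Put $\Psi_n:=-F'(x_n)^*j_r(b_n)+(\alpha/\nu)z_n^*$.
> 3. Compute $x_{n+1}$ from (15).
>
> Output: an iterate $\hat x$ with the smallest value of $T_\alpha$.

**Theorem 7** (Approximate minimization). *Let Assumption 5 hold, and let $Y=L^q$, $r$ and $\nu$ be as in Proposition 2. Let $y^\delta\in Y$ and $\alpha>0$ be arbitrary, and let $R>0$ bound $\|F(x)-y^\delta\|$ on $D$. Then*
$$T_\alpha(\hat x)\le\inf_{v\in D}\Big\{\frac{\kappa_q^r}r\|F(v)-y^\delta\|^r+\alpha\Phi(v)\Big\}+(\nu MR^{r-1}+\alpha L)\,\varepsilon_N. \tag{16}$$
*In particular, $T_\alpha(\hat x)\le\kappa_q^r\inf_DT_\alpha+O(N^{-1/s})$.*

*Proof.* Fix $v\in D$ and take $n$ from Lemma 6. Apply (12) to the vectors (8) with $x=x_n$, and add the inequality $\alpha\Phi(x_n)\le\alpha\Phi(v)+\alpha\langle z_n^*,x_n-v\rangle$. This gives
$$T_\alpha(x_n)\le\frac{\kappa_q^r}r\|F(v)-y^\delta\|^r+\alpha\Phi(v)+\nu\langle\Psi_n,x_n-v\rangle.$$
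Finally, $\nu\|\Psi_n\|\le\nu MR^{r-1}+\alpha L$. □

**Remark 8.** The penalty enters (16) with factor one. For this reason $\hat x$ can replace a global minimizer in the standard proof of convergence rates, cf. [8]. Suppose that $x^+\in D$ solves (1) and that an error measure $E$ satisfies the variational source condition
$$E(x)\le\Phi(x)-\Phi(x^+)+\varphi(\|F(x)-y\|)\qquad(x\in D),$$
where $\varphi$ is concave and strictly increasing with $\varphi(0)=0$. Choose $\alpha=\delta^r/\varphi(\delta)$, and choose $N$ so that the last term in (16) is at most $\delta^r$. With $t:=\|F(\hat x)-y^\delta\|$, concavity gives $\alpha\varphi(t+\delta)\le\delta^{r-1}(t+\delta)$. Hence
$$\frac{t^r}r+\alpha E(\hat x)\le\Big(\frac{\kappa_q^r}r+1\Big)\delta^r+\delta^{r-1}(t+\delta).$$
By Young's inequality, $E(\hat x)\le(\kappa_q^r/r+3)\,\varphi(\delta)$.

For an arbitrary data space, we fix a level $C_1$ for the penalty and use Polyak's switching rule [14]:
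$$\Psi_n:=\begin{cases}z_n^*&\text{if }\Phi(x_n)>C_1+L\varepsilon_N,\\-F'(x_n)^*j(b_n)&\text{otherwise.}\end{cases} \tag{17}$$

**Theorem 9.** *Let Assumption 5 hold and let $Y$ be any Banach space. For each $v\in D$ with $\Phi(v)\le C_1$, the iteration (15), (17) has an index $n<N$ such that*
$$\Phi(x_n)\le C_1+L\varepsilon_N,\qquad\|F(x_n)-y^\delta\|\le\kappa_Y\Big(\|F(v)-y^\delta\|+\frac{M\varepsilon_N}{1-\eta}\Big).$$
*In particular, if $x^+\in D$ solves (1), $\Phi(x^+)\le C_1$ and $\tau>\kappa_Y$, then (5) is reached with $N=O(\delta^{-s})$.*

*Proof.* Take $n$ from Lemma 6. In the first case of (17) we would have
$$\Phi(x_n)-\Phi(v)\le\langle z_n^*,x_n-v\rangle\le L\varepsilon_N,$$
which is a contradiction. So the second case applies, and $\langle j(b_n),F'(x_n)(v-x_n)\rangle\le M\varepsilon_N$. Now use Lemma 1. For the last claim take $v=x^+$. □

**Remark 10.** Run this iteration for the levels $C_1=0,\varepsilon_N,2\varepsilon_N,\dots$ until $\sup_D\Phi$ is passed. The best of all the iterates satisfies
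$$T_\alpha(\hat x)\le\kappa_Y^r\inf_DT_\alpha+O(\varepsilon_N)$$
for every $r\ge1$, at the cost of $O(N^{1+1/s})$ steps. This covers $Y=L^q$ with $r<q$.

Lemma 1 also bears on the unprojected method of [11]. The monotonicity of its error rests on the inequality $\langle j_r(b_n),F'(x_n)(x^+-x_n)\rangle\ge C_0\|b_n\|^r$ for $\|b_n\|>\tau\delta$. Lemma 1 supplies this for every $\tau>\kappa_Y$, with $C_0=(1-\eta)(\kappa_Y^{-1}-\tau^{-1})$.

## 4. Complexity Analysis

An *algorithm* knows the spaces, $D$, $y^\delta$, $\delta$, $\Phi$ and all constants. It learns about $F$ by *queries*: it names $x\in D$ and receives $F(x)$ together with all derivatives of $F$ at $x$, as complete operators. After at most $N$ queries it returns a point $\hat x\in D$.

Its choices may be random and may depend in any measurable way on earlier answers. Computation between queries is free. The model includes gradient, Newton and higher-order methods.

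### 4.1. Hiding a solution

We perturb a linear operator outside a slab. The perturbation is switched on slowly on a logarithmic scale, which is what preserves the constant $\eta$.

**Lemma 11.** *For each $\gamma\in(0,1)$ there are a rational $\varepsilon>0$ and $\psi\in C^\infty(\mathbb R)$ such that $\psi=0$ on $[-2\varepsilon,2\varepsilon]$, $0\le\psi'\le1$, $\psi'=1$ outside $(-\gamma,\gamma)$, and*
$$\psi'(t)\le\frac{\psi(t')-\psi(t)}{t'-t}+\gamma\qquad(t'\ne t). \tag{18}$$
*Alternatively, $\psi$ can be chosen to be a $C^1$ piecewise quadratic function with finitely many pieces and rational coefficients and breakpoints.*

*Proof.* Take a smooth non-decreasing function $h$ with $h=0$ on $(-\infty,-1]$, $h=1$ on $[0,\infty)$ and $h'\le2$. Put
$$g(t):=h\Big(\frac\gamma8\ln\frac{2|t|}\gamma\Big),\qquad g(0):=0.$$
Then $g$ vanishes near zero and equals one for $|t|\ge\gamma/2$. Moreover, $g(t)-g(u)\le\frac\gamma4\ln^+|t/u|$ for $t,u\neq0$.

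The mean of $u\mapsto\ln^+|t/u|$ over an interval with endpoint $t$ is at most $2$. To see this, scale to $t=1$ and let $t'$ be the other endpoint. The mean is zero for $t'>1$, at most $1$ for $0\le t'<1$, and at most $2/(1+|t'|)$ for $t'<0$. Therefore $\psi(t):=\int_0^tg$ satisfies (18) with $\gamma/2$ in place of $\gamma$.

For the second version, replace $g$ by a continuous rational piecewise linear function with values in $[0,1]$. Choose it within $\gamma/4$ of $g$, equal to zero near zero, and equal to one for $|t|\ge\gamma$. □

**Lemma 12.** *Let $\psi$ be as in Lemma 11 with $\gamma\le1-\eta$. Let $d\ne0$ and $\xi$ be vectors in $Y$ such that $z:=d-\xi$ satisfies $\|z\|\le\eta\|d\|$, and put $w:=j(d)$. Then $\langle w,\xi\rangle\ge(1-\eta)\|d\|$. For a bounded linear operator $A\colon X\to Y$, define*
$$F(x):=Ax+\psi(\langle\ell,x\rangle)\,z,\qquad\ell:=\frac{A^*w}{\langle w,\xi\rangle}. \tag{19}$$
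*Then:*

(a) *$F$ satisfies (4) on all of $X$, and $\|F'\|\le\|A\|/(1-\eta)$;*

(b) *$F=A$ in a neighborhood of each $x$ with $|\langle\ell,x\rangle|\le\varepsilon$;*

(c) *if $Au=\xi$, then $\|F(u)-d\|\le\gamma\|d\|$.*

*Proof.* We have $\langle w,\xi\rangle=\|d\|-\langle w,z\rangle\ge(1-\eta)\|d\|$. Hence $\|\ell\|\|z\|\le\|A\|\eta/(1-\eta)$, which gives the bound on $F'$. Statement (b) is clear. In (c) we have $\langle\ell,u\rangle=1$ and $1-\gamma\le\psi(1)\le1$, so $F(u)-d=(\psi(1)-1)z$ has the stated bound.

To prove (4), let $t:=\langle\ell,v-x\rangle$. If $t=0$, the left-hand side of (4) vanishes. Otherwise, let $m\in[0,1]$ be the difference quotient of $\psi$ between $\langle\ell,x\rangle$ and $\langle\ell,v\rangle$, and let $m':=\psi'(\langle\ell,x\rangle)$. The left-hand side of (4) equals $|m-m'|\,|t|\,\|z\|$. Testing with $w$ gives
$$\begin{aligned}\|F(v)-F(x)\|&\ge|t|\,|\langle w,\xi\rangle+m\langle w,z\rangle|\\&=|t|\,\big|\|d\|-(1-m)\langle w,z\rangle\big|\ \ge\ |t|\,\|d\|\,(1-\eta+\eta m).\end{aligned}$$
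By $m'\ge0$ and (18),
$$|m-m'|\le\max\{m,1-\eta\}\le1-\eta+\eta m.$$
Since $\|z\|\le\eta\|d\|$, condition (4) follows. □

**Remark 13.** The constant $\kappa_Y$ is sharp for local descent in every space $Y$. Given $1\le\tau<\kappa_Y$, take $b,d$ from the definition of $\kappa_Y$ with $\|b\|>\tau\|b-d\|$. Then $0<\langle j(b),d\rangle\le\eta\|d\|$. Apply Lemma 12 with $X=\mathbb R$, $z=\langle j(b),d\rangle b/\|b\|$ and $Ax=x\xi$. Since $\langle j(b),\xi\rangle=0$, zero is a local minimizer of $\|F(\cdot)-b\|$. For small $\gamma$, its residual exceeds $\tau\|F(1)-b\|$.

To defeat all algorithms, we need many such operators with a common linear part.

**Lemma 14.** *Suppose that, for each $x\in D$, all but at most $\Lambda$ of the operators $F_1,\dots,F_m$ agree with an operator $F_0$ near $x$. Run an algorithm with $N$ queries on $F_i$, where $i$ is uniformly distributed in $\{1,\dots,m\}$ and the other inputs do not depend on $i$. Then*
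$$\mathbb P\big(F_i(\hat x)\ne F_0(\hat x)\big)\le(N+1)\Lambda/m.$$

*Proof.* Fix the random choices of the algorithm and run it on $F_0$. This produces at most $N$ query points and one output. All but $(N+1)\Lambda$ of the $F_i$ agree with $F_0$ near all these points. On those operators the algorithm receives the same answers and returns the same output. Now average over its random choices. □

### 4.2. Below the threshold

In this subsection, $X$ is any infinite-dimensional Banach space and $D$ is its closed unit ball.

**Proposition 15.** *Let $1\le\tau<\tau_Y$ and $0<\sigma\le1$. There are constants $\Lambda,M_1,M_2,\dots$ with the following property. For all $m\in\mathbb N$ and $\delta>0$, there are data $y^\delta$, a bounded linear operator $A$, operators $F_1,\dots,F_m\in C^\infty(X,Y)$ and points $u_1,\dots,u_m$ such that:*

(a) *each $F_i$ satisfies (4) on $X$, takes values in a finite-dimensional subspace, and obeys $F_i(0)=0$ and $\|F_i^{(l)}\|\le M_l\delta$ for $l\ge1$;*

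(b) *$\|u_i\|\le\sigma$ and $\|F_i(u_i)-y^\delta\|\le\delta$;*

(c) *$\|Ax-y^\delta\|>\tau\delta$ for all $x\in D$;*

(d) *near each $x\in D$, all but at most $\Lambda$ of the $F_i$ agree with $A$.*

*Proof.* We first fix the constants. Choose $t\in(\tau,\tau_Y)$ and $K$ such that $(n,K)$-configurations with $\|b\|\ge t$ exist for every $n$. By (9) and (14), they satisfy $\|b\|\le(1+\eta+K)/(1-\eta)$. Hence $t-1\le\|d_i\|\le B$, with $B$ independent of $n$. For $w_i:=j(d_i)$ we have
$$\langle w_i,\xi_i\rangle\ge a:=(1-\eta)(t-1)>0.$$
Choose $\gamma\le1-\eta$ so that $\delta_0:=1+\gamma B$ satisfies $\tau\delta_0<t$, and take $\varepsilon$ and a smooth $\psi$ from Lemma 11. Put $H:=3/\sigma$, and choose $\theta>0$ with
$$H\theta<t-\tau\delta_0,\qquad H\theta\le a\varepsilon/2.$$
None of these constants depends on $m$.

Next we extract an almost biorthogonal subfamily. Let $I$ be a uniformly random subset of $\{1,\dots,n\}$ with $m$ elements. By (14),
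$$\mathbb E\Big[\sum_{k\in I}\langle j(b),\xi_k\rangle^2+\sum_{\substack{i,k\in I\\i\ne k}}\langle w_i,\xi_k\rangle^2\Big]\le\frac mnK^2+\frac{m(m-1)}{n-1}K^2.$$
For large $n$, some $I$ therefore makes the bracket at most $\theta^2$. Relabel it as $\{1,\dots,m\}$.

Dvoretzky's theorem in $X^*$ gives a bounded linear map $Q\colon X\to\mathbb R^m$ with
$$(2/\sigma)|c|\le\|Q^*c\|\le H|c|.$$
By separation, the convex set $Q(\sigma D)$ contains the open Euclidean ball of radius two. Choose $u_i\in\sigma D$ such that $Qu_i$ is the $i$-th unit vector. Define
$$Ax:=\sum_{k=1}^m(Qx)_k\,\xi_k,\qquad y^\delta:=b,$$
and let $F_i$ and $\ell_i$ be given by (19) for the pair $d_i,\xi_i$.

We verify the claims for $\delta=\delta_0$. Since $\|A\|\le KH$ and $\|\ell_i\|\le KH/a$, statement (a) follows from Lemma 12 and (19). Since $Au_i=\xi_i$, Lemma 12(c) gives (b). For $x\in D$ we have $|Qx|\le H$, and so
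$$\|b-Ax\|\ge\|b\|-\langle j(b),Ax\rangle\ge t-H\theta>\tau\delta_0.$$
This is (c). Furthermore,
$$|\langle\ell_i,x\rangle-(Qx)_i|=\frac{\big|\sum_{k\ne i}(Qx)_k\langle w_i,\xi_k\rangle\big|}{\langle w_i,\xi_i\rangle}\le\frac{H\theta}a\le\frac\varepsilon2.$$
Thus $|\langle\ell_i,x\rangle|>\varepsilon$ forces $|(Qx)_i|>\varepsilon/2$. This happens for at most $\Lambda:=4H^2/\varepsilon^2$ indices, which proves (d).

For general $\delta$, multiply the operators and the data by $\delta/\delta_0$. □

**Theorem 16** (Lower bound). *Let $D$ be the closed unit ball of an infinite-dimensional Banach space $X$. Let $Y$ be a Banach space, $1\le\tau<\tau_Y$ and $\delta>0$.*

(a) *There is $M$ with the following property. For every $N$, every $\theta>0$ and every algorithm with $N$ queries, there are $F\in C^\infty(X,Y)$, $x^+\in D$ and $y^\delta$ such that $F$ satisfies (4) on $X$, $\|F'\|\le M$ and $\|F(x^+)-y^\delta\|\le\delta$, but the output satisfies (5) with probability at most $\theta$.*

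(b) *Let also $r\ge1$, $\alpha>0$ and $1\le\beta<\tau^r$, and let $\Phi\ge0$ be continuous at zero with $\Phi(0)=0$. There are $M$ and $\varepsilon_0>0$, independent of $N$ and $\theta$, for which (a) holds with (5) replaced by*
$$T_\alpha(\hat x)\le\beta\inf_DT_\alpha+\varepsilon_0. \tag{20}$$

*Proof.* Apply Proposition 15 with $m\ge(N+1)\Lambda/\theta$, and put $M:=M_1\delta$. By its part (c), an output satisfying (5) for $F_i$ has $F_i(\hat x)\ne A\hat x$. By Lemma 14, this has probability at most $\theta$ for some $i$. Taking $F=F_i$ and $x^+=u_i$ proves (a).

For (b), first choose $\sigma$ and $\varepsilon_0$ so small that
$$\beta\Big(\frac{\delta^r}r+\alpha\sup_{\|v\|\le\sigma}\Phi(v)\Big)+\varepsilon_0\le\frac{(\tau\delta)^r}r.$$
Since $\inf_DT_\alpha\le T_\alpha(u_i)$, inequality (20) then implies (5). □

For an infinite-dimensional $Y=L^q$ we have $\tau_Y=\kappa_q$. Hence neither the factor $\kappa_q^r$ in Theorem 7 and Remark 10 nor the threshold $\kappa_q$ in Theorem 9 can be lowered by any algorithm.

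The obstruction also occurs for a single ill-posed problem as $\delta\to0$.

**Corollary 17.** *Let $X=\ell^2$, $Y=\ell^q$ with $q<\infty$, and $1\le\tau<\kappa_q$. Consider an algorithm which makes at most $N(\delta)$ queries at noise level $\delta$, where $N$ is any finite function. There are a compact $C^\infty$ operator $F$ satisfying (4) with $\|F'\|\le1$, a point $x^+\in D$, and data with $\|F(x^+)-y^{\delta_k}\|\le\delta_k\to0$, such that the probability of reaching (5) tends to zero.*

*Proof.* Split $X$ and $Y$ into infinitely many infinite coordinate blocks, indexed by $k\ge1$. Choose $\theta>0$ with $\tau':=(1+\theta)\tau<\kappa_q$. In block $k$, apply Proposition 15 with $\tau'$, $\sigma=2^{-k}$ and a noise level $\delta_k'$. Denote the resulting objects by $F_{k,i}$, $u_{k,i}$ and $\Lambda_k$, and the data by $b_k$.

Let $\delta_k'$ decrease to zero so fast that the derivatives of $F_{k,i}$ of orders $1,\dots,k$ are bounded by $2^{-k}$, and $\|F_{k,i}'\|\le2^{-k}\theta\delta_{k-1}'$ for $k\ge2$. This choice does not depend on the number $m_k$ of operators in block $k$. Put $\delta_k:=(1+\theta)\delta_k'$ and take $m_k\ge2^k(N(\delta_k)+1)\Lambda_k$.

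Draw independent uniform indices $i_k$, and put $F:=\bigoplus_kF_{k,i_k}$ and $x^+:=(u_{k,i_k})_k\in D$. Then $F$ is smooth and compact, $\|F'\|\le1$, and (4) holds because it holds in each block.

Let $y^{\delta_k}$ agree with $F(x^+)$ in the blocks before $k$, equal $b_k$ in block $k$, and vanish afterwards. The later blocks of $F(x^+)$ have total norm at most $\theta\delta'_k$, so $\|F(x^+)-y^{\delta_k}\|\le\delta_k$. These data do not depend on $i_k$.

Let $p_k$ be the success probability at level $\delta_k$, given the indices. Condition on all indices other than $i_k$ and apply Lemma 14, where $F_0$ has the linear operator in block $k$. Since $\tau'\delta_k'=\tau\delta_k$, we obtain $\mathbb Ep_k\le2^{-k}$. Thus $\sum_kp_k<\infty$ for almost every choice of indices. □

### 4.3. Above the threshold

In a general data space we only know that $\tau_Y\le\kappa_Y$. The next result shows that $\tau_Y$ is the true threshold. It counts queries only, and the procedure is not intended for practical use.

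**Theorem 18.** *Let $X$ be a Hilbert space, $Y$ any Banach space and $\tau>\tau_Y$. Let $D$ be closed and convex with diameter at most $R>0$. Suppose that Assumption 5(b) holds and that $\|F(x^+)-y^\delta\|\le\delta$ for some $x^+\in D$. Then a deterministic algorithm reaches (5) with a number of queries bounded in terms of $Y$, $\eta$, $\tau$ and $MR/\delta$ alone.*

*Proof.* Put $K:=\sqrt2MR/\delta$. Since $\tau>\tau_Y$, there is $n$ such that no $(n,K)$-configuration has $\|b\|\ge\tau$.

Let $x\in D$ violate (5), and put $b:=y^\delta-F(x)$. One query determines the set
$$\mathcal H:=\big\{h\in X:\ \|h\|\le R,\text{ and some }d\text{ satisfies }\|b-d\|\le\delta,\ \|d-F'(x)h\|\le\eta\|d\|\big\}.$$
By (4), it contains $x^+-x$.

Consider sequences $h_1,\dots,h_k$ in $\mathcal H$, with repetitions allowed, such that $|\langle h_i,h_l\rangle|\le R^2/n$ for $i\ne l$. If $k=n$, then $\|\sum c_ih_i\|^2\le2R^2|c|^2$. The vectors $b/\delta$, $d_i/\delta$ and $F'(x)h_i/\delta$ would then form an $(n,K)$-configuration, which is impossible.

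We can therefore choose such a sequence, of length $k<n$, that cannot be extended. In particular $x^+-x$ cannot be appended, so $|\langle x^+-x,h_i\rangle|>R^2/n$ for some $i$. Call the metric projections of the $2k$ points $x\pm h_i/n$ onto $D$ the *successors* of $x$. One successor $x'$ satisfies
$$\|x^+-x'\|^2<\|x^+-x\|^2-\frac{2R^2}{n^2}+\frac{R^2}{n^2}=\|x^+-x\|^2-\frac{R^2}{n^2}.$$

Start from any $x_0\in D$. Since $\|x^+-x_0\|\le R$, this decrease cannot occur $n^2$ times in succession. The tree of successors thus contains a point satisfying (5) at depth less than $n^2$. Searching it takes at most $(2n)^{n^2}$ queries. □

## 5. Discretized problems

We finally show that the threshold $\kappa_q$ persists in finite dimensions, and also when the algorithm is given a full description of $F$.

For a prime $P$, let $X_P$ be the space of real functions on $\mathbb F_P^2$ with the inner product
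$$\langle x,v\rangle:=\frac1P\sum_{i,l}x(i,l)v(i,l),$$
and let $D$ be its closed unit ball. Let $Y_P$ be the space $L^q$ over the uniform probability on $\mathbb F_P^3$. The data are always $y^\delta=1$.

We use two results from theoretical computer science.

- *List decoding* [5]. Given $S\subset\mathbb F_P^2$ and $1\le k\le P$, all polynomials of degree less than $k$ whose graphs contain more than $\sqrt{k|S|}$ points of $S$ can be listed in time polynomial in $P$.
- *Unique satisfiability* [18]. Suppose that a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of each Boolean formula that has exactly one. Then NP = RP.

**Theorem 19.** *Let $1\le q\le\infty$ and $1\le\tau<\kappa_q$. There are $\delta,c,C>0$ for which the following holds. Call $F\colon X_P\to Y_P$ admissible if it satisfies (4), some $x^+\in D$ has $\|F(x^+)-1\|\le\delta$, and $\|F'\|\le C$ for $q\le2$, respectively $\|F'\|\le CP^{3/2}$ for $q>2$.*

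(a) *For large $P$, an algorithm which reaches (5) with probability at least $1/2$ for every admissible $F$ needs at least $P^{cP}$ queries.*

(b) *One can assign to each Boolean formula $\mathcal B$ a prime $P$, of size linear in the length of $\mathcal B$, and a $C^1$ operator $F_{\mathcal B}\colon X_P\to Y_P$, with the following two properties. The values $F_{\mathcal B}(x)$ and $F_{\mathcal B}'(x)$ are computable exactly in polynomial time from $\mathcal B$ and a rational $x\in D$. Unless NP = RP, no randomized polynomial-time algorithm with input $\mathcal B$ finds a rational point of $D$ satisfying (5), with probability at least $1/2$, whenever $F_{\mathcal B}$ is admissible.*

*Let $1\le\beta<\tau^r$ and $\Phi=\frac12\|\cdot\|^2$, and let $\alpha>0$ be a sufficiently small constant. Then both statements remain true with (5) replaced by $T_\alpha(\hat x)\le\beta\inf_DT_\alpha$.*

*Proof.* Take the step function of Lemma 3 for $t=\tau$ and sample it at the points $0,1/P,\dots,(P-1)/P$. This gives a rational function $d$ on $\mathbb F_P$. The inequalities of Lemma 3 are strict, so there are a rational $\delta<1/\tau$, a number $\gamma\in(0,1-\eta]$ and $P_0$ such that
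$$0<\mathbb Ed\le\eta\|d\|_q,\qquad\|1-d\|_q+\gamma\|d\|_q\le\delta\qquad(P\ge P_0).$$
Take $\psi$ and $\varepsilon$ from Lemma 11, using the smooth version for (a) and the rational version for (b). Put $\xi:=d-\mathbb Ed$, and let the function $w$ on $\mathbb F_P$ represent a norming functional of $d$. Define
$$(Ax)(i,\omega_1,\omega_2):=\sum_{l\in\mathbb F_P}x(i,l)\,\xi(\omega_1+l\omega_2).$$

The variables $\omega_1+l\omega_2$, $l\in\mathbb F_P$, are uniform and pairwise independent. Hence $\|Ax\|_2=\|\xi\|_2\|x\|$. It follows that $\|A\|\le\|\xi\|_2$ for $q\le2$, and $\|A\|\le P^{3/2}\|\xi\|_2$ for $q>2$. Also $\mathbb E(Ax)=0$, so
$$\|Ax-1\|_q\ge1>\tau\delta\qquad\text{for all }x. \tag{21}$$

For a polynomial $\pi$ over $\mathbb F_P$, let $u_\pi\in X_P$ be the indicator function of its graph. It is a unit vector. Composing $d$, $\xi$ and $w$ with the uniform variable $\omega_1+\pi(i)\omega_2$ gives functions $d_\pi$, $\xi_\pi$ and $w_\pi$ on $\mathbb F_P^3$. Then $Au_\pi=\xi_\pi$, and $w_\pi$ is a norming functional of $d_\pi$. Pairwise independence and $\mathbb E\xi=0$ give
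$$\langle w_\pi,Ax\rangle=\langle w,\xi\rangle\,\langle u_\pi,x\rangle.$$
The operator (19) for the pair $d_\pi,\xi_\pi$ is therefore
$$F_\pi(x)=Ax+\psi(\langle u_\pi,x\rangle)\,\mathbb Ed.$$
By Lemma 12 it is admissible, with $x^+=u_\pi$ and a suitable $C$. By (21), every point satisfying (5) for $F_\pi$ has $|\langle u_\pi,x\rangle|>\varepsilon$.

(a) Use the $P^k$ polynomials of degree less than $k:=\lfloor\varepsilon^2P/2\rfloor$. Distinct ones satisfy $0\le\langle u_\pi,u_{\pi'}\rangle\le k/P\le\varepsilon^2/2$. Suppose that $\Lambda$ of them have $|\langle u_\pi,x\rangle|>\varepsilon$ at a point $x\in D$. Summing these vectors with suitable signs gives
$$\Lambda^2\varepsilon^2\le\Big\|\sum\pm u_\pi\Big\|^2\le\Lambda+\Lambda^2\varepsilon^2/2.$$
So $\Lambda\le2/\varepsilon^2$. Lemma 14 now yields $N+1\ge\varepsilon^2P^k/4$, which proves (a).

(b) Let $\mathcal B$ have $k$ variables, and let $P$ be the least prime exceeding $\max\{P_0,64k/\varepsilon^6\}$. Identify each assignment in $\{0,1\}^k$ with the polynomial having these coefficients. Define
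$$F_{\mathcal B}(x):=Ax+\sum_{\pi\text{ satisfies }\mathcal B}\psi(\langle u_\pi,x\rangle)\,\mathbb Ed.$$
Only polynomials with $|\langle u_\pi,x\rangle|>\varepsilon$ contribute to $F_{\mathcal B}(x)$ and $F_{\mathcal B}'(x)$. We show that they can be listed in polynomial time.

For rational $x\in D$, put $S:=\{(i,l):|x(i,l)|>\varepsilon/2\}$. Then $|S|\le4P/\varepsilon^2$. If the graph of $\pi$ meets $S$ in $n_\pi$ points, the Cauchy–Schwarz inequality gives
$$|\langle u_\pi,x\rangle|\le\varepsilon/2+\sqrt{n_\pi/P}.$$
Hence $|\langle u_\pi,x\rangle|>\varepsilon$ implies $n_\pi>\varepsilon^2P/4\ge\sqrt{k|S|}$, and list decoding finds $\pi$. Testing the listed polynomials against $\mathcal B$ then allows us to evaluate $F_{\mathcal B}(x)$ and $F_{\mathcal B}'(x)$ exactly.

If $\mathcal B$ has exactly one satisfying assignment $\pi$, then $F_{\mathcal B}=F_\pi$ is admissible. Any rational $x\in D$ satisfying (5) has $|\langle u_\pi,x\rangle|>\varepsilon$, so the same decoding recovers $\pi$ from $x$. A polynomial-time algorithm as in (b) would therefore imply NP = RP.

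For the last claim, choose $\alpha$ with $\beta(\delta^r/r+\alpha/2)\le(\tau\delta)^r/r$. For admissible $F$, the inequality $T_\alpha(\hat x)\le\beta\inf_DT_\alpha$ then implies (5). □

By contrast, for any fixed $\tau>\kappa_q$, Theorem 9 with $\Phi=0$ solves all these admissible problems in polynomially many gradient steps. For $q\le2$, the number of steps does not depend on $P$.
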